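# The Exact Eigengap for Streaming Sparse PCA via Row Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the row-truncated power iteration of Yang & Xu (2015) recovers $k$ leading principal components supported on $s$ attributes. Their guarantee assumes $\lambda_k/\lambda_{k+1}>k+1$. We show that if $\gamma$ rows are kept, the exact threshold for local convergence is $1+\frac12\sqrt{(s-k)/(\gamma-k)}$. When $\gamma=s>k$, this is $3/2$ for every $k$. The threshold comes from a global result: the iteration increases $\|\mathbf Q^\top\boldsymbol\Sigma\mathbf Q\|_F$, and it converges linearly above an explicit level of this function. For every spectrum with $\lambda_k/\lambda_{k+1}\le s-k+1$, this level cannot be lowered. We also obtain a smaller block size and the exact threshold under the elliptical model. For initial solutions at a prescribed angle $\theta$ and $\gamma=s\ge 2k$, the required ratio is $\sqrt k\tan\theta+O(1)$.

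## 1. Introduction

Sparse principal component analysis (PCA) looks for leading principal components (PCs) that involve only $s$ of the $p$ attributes. One of the simplest approaches alternates a step of the power method with a truncation to $\gamma\ge s$ attributes. Yuan & Zhang (2013) proposed this scheme, called TPower, for a single PC. Yang & Xu (2015) developed a streaming version that extracts $k$ PCs in $O(pk)$ memory by keeping the $\gamma$ longest rows of the iterate. They also gave a variant for elliptical component analysis (ECA; Han & Liu, 2013).

Truncation can undo the progress of a power step, so existing analyses assume either a large eigengap or a large $\gamma$. For example, Yang & Xu (2015) need $\lambda_k>(k+1)\lambda_{k+1}$. For $k=1$ and $\gamma=s$, they note that this lowers the required ratio from the $\sqrt5$ of Yuan & Zhang (2013) to $2$. Wang et al. (2014) allow any gap for a related iteration, with $\gamma/s$ growing in $k$ and in the inverse gap. Liu & Aravkin (2021) analyze another truncated orthogonal iteration, and Kumar et al. (2026) analyze TPower with restarts. These guarantees are sufficient conditions. To our knowledge, the gap that the iteration actually needs has not been determined, even for $k=1$.

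Sharp constants are known for neighboring problems. Shen & Li (2018) found the worst-case expansion factor of hard thresholding. It is the golden ratio when $\gamma=s$, so multiplying the worst-case factors of the two steps cannot give a ratio below $1.618$. Liu & Barber (2020) characterized thresholding operators for strongly convex objectives. Zhang (2022) proved that rank $r>\frac14(\kappa-1)^2r^\star$ removes the spurious local minima of factorized low-rank problems with condition number $\kappa$, and that this is sharp. Our local threshold has the same form, with $\kappa=\lambda_k/(\lambda_k-\lambda_{k+1})$. Those results do not cover the normalized iteration or describe its basin of attraction.

In this paper, we ask what should replace $k+1$, and we obtain four results.

1. The exact local threshold is $1+\tau/2$, where $\tau=\sqrt{(s-k)/(\gamma-k)}$. It is at most $3/2$ for every $k$.
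2. The iteration has a Lyapunov function for every $k$. We compute the highest level of its spurious fixed points and prove linear convergence above that level. The factor $k^2\gamma\log p$ in the block size of Yang & Xu (2015) becomes $\gamma(k+\log p)$.
3. Under the elliptical model with $\gamma=s$, the exact threshold *decreases* in $k$, from $9/4$ to $3/2$.
4. A growing gap is needed if the initial solution is only known to lie within a fixed angle. The growth is then $\sqrt k$, and we find its leading constant.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For an index set $\mathcal I$, $\mathbf X_{\mathcal I}$ is $\mathbf X$ with the rows outside $\mathcal I$ set to zero. A matrix is *$\gamma$-sparse* if it has at most $\gamma$ non-zero rows. The *Ritz values* of an orthonormal matrix $\mathbf Q$ are the eigenvalues of $\mathbf Q^\top\boldsymbol\Sigma\mathbf Q$.

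## 2. Problem Setup

Independent samples $\mathbf x_1,\mathbf x_2,\dots\in\mathbb R^p$ arrive one at a time from one of two models.

**Spike model.** Here $\mathbf x_i\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma=\mathbf A\mathbf A^\top+\sigma^2\mathbf I$, $\mathbf A\in\mathbb R^{p\times d}$ and $\sigma\ge0$. Since $d$ is unrestricted, every covariance matrix has this form.

**Elliptical model.** Here $\mathbf x_i=\mathbf m+\zeta_i\mathbf A\mathbf z_i$, where $\mathbf z_i$ is uniform on the unit sphere of $\mathbb R^d$ and $\zeta_i$ is an independent scalar with a continuous law. The scatter matrix is $\boldsymbol\Sigma=\mathbf A\mathbf A^\top$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\boldsymbol\Sigma$, with $\lambda_k>\lambda_{k+1}>0$. Let $\mathbf U\in\mathbb R^{p\times k}$ hold the leading eigenvectors, and let $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. We always assume that the non-zero rows of $\mathbf U$ lie in a set $\mathcal S$ of size $s$, where $k\le s\le\gamma\le p$. We put
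$$\tau=\sqrt{\frac{s-k}{\gamma-k}}\qquad(\tau=0\text{ if }s=k).$$
The error of an orthonormal $\mathbf Q\in\mathbb R^{p\times k}$ is measured by
$$\mathrm{dist}(\mathbf Q,\mathbf U)=\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf Q\|_2,\qquad d_F(\mathbf Q)=\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf Q\|.$$

## 3. Algorithm

We study the algorithm of Yang & Xu (2015) without modification.

> **Algorithm 1** Streaming sparse PCA via row truncation
>
> **Input:** number of steps $T$, block size $B$, parameter $\gamma$, orthonormal $\mathbf Q_0\in\mathbb R^{p\times k}$.
>
> **for** $t=0$ to $T-1$ **do**
> 1. Accumulate $\hat{\boldsymbol\Sigma}_t\mathbf Q_t$, where $\hat{\boldsymbol\Sigma}_t$ is the average of $\mathbf x_i\mathbf x_i^\top$ over the next $B$ samples.
> 2. Keep its $\gamma$ longest rows, breaking ties arbitrarily, and set the others to zero.
> 3. Let $\mathbf Q_{t+1}$ be an orthonormal basis of the resulting column space.
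>
> **Return** $\mathbf Q_T$.

Streaming sparse ECA runs Algorithm 1 on the vectors $\mathbf y_i=(\mathbf x_{2i-1}-\mathbf x_{2i})/\|\mathbf x_{2i-1}-\mathbf x_{2i}\|$. Their second moment is the multivariate Kendall's tau matrix $\mathbf K$.

The *population iteration* replaces $\hat{\boldsymbol\Sigma}_t$ by its expectation. We call it *locally convergent* for a spectrum if there is a $\nu>0$ such that it converges to $\mathbf U$ for every $\boldsymbol\Sigma$ with this spectrum and every $\mathbf Q_0$ with $\mathrm{dist}(\mathbf Q_0,\mathbf U)\le\nu$. As in the earlier guarantees, $\nu$ may not depend on the sizes of the non-zero rows of $\mathbf U$.

Our starting point is that the population iteration is an ascent method. For orthogonal projectors $\boldsymbol\Pi,\boldsymbol\Pi'$ of rank at most $k$, define
$$\langle\boldsymbol\Pi,\boldsymbol\Pi'\rangle=\mathrm{tr}(\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi'\boldsymbol\Sigma),\qquad F(\boldsymbol\Pi)=\langle\boldsymbol\Pi,\boldsymbol\Pi\rangle,\qquad\Delta(\boldsymbol\Pi)=\sum_{j\le k}\lambda_j^2-F(\boldsymbol\Pi).$$
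If $\boldsymbol\Pi=\mathbf Q\mathbf Q^\top$, we write $F(\mathbf Q)=\|\mathbf Q^\top\boldsymbol\Sigma\mathbf Q\|^2$ and $\Delta(\mathbf Q)$. The form is the Frobenius inner product of $\boldsymbol\Sigma^{1/2}\boldsymbol\Pi\boldsymbol\Sigma^{1/2}$ and $\boldsymbol\Sigma^{1/2}\boldsymbol\Pi'\boldsymbol\Sigma^{1/2}$. Hence
$$F(\boldsymbol\Pi')\ge2\langle\boldsymbol\Pi,\boldsymbol\Pi'\rangle-F(\boldsymbol\Pi).\tag{1}$$
Moreover, $\langle\boldsymbol\Pi,\boldsymbol\Pi'\rangle=\|\boldsymbol\Pi'\boldsymbol\Sigma\mathbf Q\|^2$, and steps 2 and 3 maximize this exactly over $\gamma$-sparse $\boldsymbol\Pi'$. By (1), the sum of the *squared* Ritz values never decreases along $\gamma$-sparse iterates. For $k=1$ this is the known monotonicity of TPower (Yuan & Zhang, 2013; see also Journée et al., 2010).

## 4. Performance Guarantees

### 4.1. Streaming Sparse PCA

For $\mu\ge\lambda_{k+1}$, define
$$\Phi(\mu)=\Big(1-\frac{\lambda_{k+1}}\mu\Big)\sqrt{(\lambda_k-\lambda_p)(\mu-\lambda_p)}+\Big(1-\frac{\lambda_p}\mu\Big)\sqrt{(\lambda_k-\lambda_{k+1})(\mu-\lambda_{k+1})}.$$
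This function increases strictly from $0$ to $\infty$. The *critical value* $\mu_*$ is the solution of
$$\Phi(\mu_*)=\tau(\lambda_{k+1}-\lambda_p).$$
The first theorem gives convergence above the critical value.

**Theorem 1.** *Under the spike model, let $\mu_*<\mu<\lambda_k$ and put*
$$\alpha=\frac{1-\tau(\lambda_{k+1}-\lambda_p)/\Phi(\mu)}{1+\tau\lambda_{k+1}/(\mu-\lambda_{k+1})},\qquad\beta=\frac{\alpha^2(\mu^2-\lambda_{k+1}^2)}{3\lambda_k^2}.$$
*Suppose that one of the following holds:*

*(a) $\mathbf Q_0$ is $\gamma$-sparse and $F(\mathbf Q_0)\ge\lambda_1^2+\dots+\lambda_{k-1}^2+\mu^2$;*

*(b) $d_F(\mathbf Q_0)\le\frac14\sqrt{1-\mu^2/\lambda_k^2}$.*

*Then the population iteration converges linearly to $\mathbf U$. Further, let $0<\delta<1$ and $0<\epsilon^2\le(\lambda_k^2-\mu^2)/(\lambda_k^2-\lambda_{k+1}^2)$. If*
$$T\ge1+\frac2\beta\log\frac2{\epsilon^2},\qquad B\ge\frac{C\lambda_1^2\,\gamma\,[k+\log(pT/\delta)]}{\beta^2\epsilon^2(\lambda_k^2-\lambda_{k+1}^2)},$$
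*where $C$ is a universal constant, then $d_F(\mathbf Q_T)\le\epsilon$ with probability at least $1-\delta$.*

The second theorem gives traps below the critical value.

**Theorem 2.** *Let $p\ge s+\gamma-k$, and fix a spectrum with $\lambda_k\le(s-k+1)\lambda_{k+1}$. Let $\lambda_{k+1}<\mu<\min\{\mu_*,\lambda_k\}$. Then for some $\boldsymbol\Sigma$ with this spectrum, the population iteration has a $\gamma$-sparse fixed point $\mathbf Q_*$ with Ritz values $\lambda_1,\dots,\lambda_{k-1},\mu$.*

*This fixed point is stable. For every $\eta>0$ there are $\eta_0,c_0,C_0>0$, depending on $\boldsymbol\Sigma$ and $\eta$, with the following property. If $\mathrm{dist}(\mathbf Q_0,\mathbf Q_*)\le\eta_0$, then $\mathrm{dist}(\mathbf Q_t,\mathbf Q_*)\le\eta$ for all $t\le T$ with probability at least $1-C_0Te^{-c_0B}$.*

**Corollary 1.** *Let $p\ge s+\gamma-k$. The population iteration is locally convergent for a spectrum if and only if*
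$$2(\lambda_k-\lambda_{k+1})(\lambda_k-\lambda_p)>\tau\lambda_k(\lambda_{k+1}-\lambda_p).\tag{2}$$
*It is locally convergent for all spectra with $\lambda_k/\lambda_{k+1}=r$ if and only if $r>1+\tau/2$.*

**Remark 1.** For $s>k$, a ratio $r$ requires exactly $\gamma-k>(s-k)/(4(r-1)^2)$. If $\gamma=s$ and $r\ge2$, one can take $\mu=\frac78\lambda_k$, and $\beta$ is bounded below by a universal constant. Then $d_F(\mathbf Q_0)\le0.12$ suffices for every $k$, with blocks of size $O\big((\lambda_1/\lambda_k)^2s[k+\log(pT/\delta)]/\epsilon^2\big)$.

**Remark 2.** If $d=k$, then $\lambda_{k+1}=\lambda_p=\mu_*$, and (2) holds at every noise level. Yang & Xu (2015) assume $\sigma^2<\lambda_d/(d+1)$ in this case. The level $\mu_*$ is again attained, by replacing the $k$th PC of a diagonal $\boldsymbol\Sigma$ with the next one.

**Remark 3.** The result is not only local. If $\mu_*<\lambda_k$, then $\mu_*\le(1+\tau/2)\lambda_{k+1}$. Thus population TPower converges from *every* $\gamma$-sparse vector whose Rayleigh quotient exceeds $\frac32\lambda_2$, however large $\lambda_1$ is. For any $k$, every fixed point other than $\mathbf U$ has a Ritz value at most $\mu_*$ (Lemma 3).

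### 4.2. Streaming Sparse ECA

The matrices $\mathbf K$ and $\boldsymbol\Sigma$ share their eigenvectors but not their eigenvalue ratios. Let $r_k$ be the unique solution of
$$\mathbb E\left[\frac{\chi_1^2}{r_k\chi_k^2+\chi_1^2}\right]=\frac1{1+k(1+\tau/2)},$$
where the two chi-square variables are independent.

**Theorem 3.** *Under the elliptical model, Theorems 1 and 2 hold for streaming sparse ECA, with $\mathbf K$ in place of $\boldsymbol\Sigma$. If $s>k$ and $p\ge s+\gamma-k$, its population iteration is locally convergent for all scatter spectra with $\lambda_k(\boldsymbol\Sigma)/\lambda_{k+1}(\boldsymbol\Sigma)=r$ if and only if $r>r_k$. For fixed $\tau$,*
$$(1+\tau/2)^2=r_1>r_2>\cdots,\qquad\lim_{k\to\infty}r_k=1+\tau/2.$$

The block size now involves $\lambda_1(\mathbf K)^2$ where that of Yang & Xu (2015) involves $(1+\lambda_1(\mathbf K))^2$. Since $\mathrm{tr}\,\mathbf K=1$, these can differ by a factor of order $p^2$.

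## 5. Initialization

Condition (b) of Theorem 1 is in the Frobenius norm, whereas Yang & Xu (2015) prescribe only the largest principal angle. Under that weaker assumption, the errors of all $k$ columns can combine to remove the support of one PC. The next theorem quantifies this effect. Let $\bar\tau=\sqrt{(s-k+1)/(\gamma-k+1)}$.

**Theorem 4.** *Consider the population iteration under the spike model. Let $0<\theta<\pi/2$ and $r=\lambda_k/\lambda_{k+1}$.*

*(i) If $r\ge\bar\tau\sqrt k\tan\theta+13/\bar\tau^2$, it converges to $\mathbf U$ from every $\mathbf Q_0$ with $\mathrm{dist}(\mathbf Q_0,\mathbf U)\le\sin\theta$.*

*(ii) Let $s>k$, $\gamma\ge2k-1$ and $p>s+\gamma-k$. If $1<r<\bar\tau\sqrt k\tan\theta$, there are $\boldsymbol\Sigma$ with $d=k$ and $\mathbf Q_0$ with $\mathrm{dist}(\mathbf Q_0,\mathbf U)=\sin\theta$ such that $\mathrm{dist}(\mathbf Q_t,\mathbf U)=1$ for all $t\ge1$.*

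For $\gamma=s\ge2k$, the required ratio therefore lies between $\sqrt k\tan\theta$ and $\sqrt k\tan\theta+13$.

## 6. Proofs

The main step is to compare the weight that an iterate puts on wrong attributes with its residual on the attributes it misses. If the residual is larger, exchanging rows increases $F$.

We abbreviate $\lambda=\lambda_k$, $\rho=\lambda_{k+1}$ and $\mathbf P=\mathbf I-\mathbf U\mathbf U^\top$. For an orthonormal $\mathbf Q$, let
$$\boldsymbol\Pi=\mathbf Q\mathbf Q^\top,\quad\mathbf Y=\boldsymbol\Sigma\mathbf Q,\quad\mathbf M=\mathbf Q^\top\mathbf Y,\quad\mathbf R=\mathbf Y-\mathbf Q\mathbf M,\quad\mathbf C=\mathbf U^\top\mathbf Q.$$
By Cauchy interlacing, the $j$th largest Ritz value is at most $\lambda_j$. So if $\mu>0$ and $\Delta\le\lambda^2-\mu^2$ for a projector of rank at most $k$, then its rank is $k$ and all its Ritz values are at least $\mu$.

**Lemma 1.** *For every orthonormal $\mathbf Q$,*
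$$\Delta(\mathbf Q)\ \ge\ \|\mathbf R\|^2+\Big(1-\frac{\rho^2}{\lambda^2}\Big)\|(\mathbf I-\boldsymbol\Pi)\mathbf U\boldsymbol\Lambda\|^2\ \ge\ (\lambda^2-\rho^2)\,d_F(\mathbf Q)^2.$$
*For every projector $\boldsymbol\Pi'$ of rank at most $k$, $\Delta(\boldsymbol\Pi')\le2\|(\mathbf I-\boldsymbol\Pi')\mathbf U\boldsymbol\Lambda\|^2$.*

*Proof.* We have
$$F(\mathbf Q)+\|\mathbf R\|^2=\|\mathbf Y\|^2\le\|\boldsymbol\Lambda\mathbf C\|^2+\rho^2d_F(\mathbf Q)^2.$$
Also $\|\boldsymbol\Lambda\mathbf C\|^2=\|\boldsymbol\Lambda\|^2-\|(\mathbf I-\boldsymbol\Pi)\mathbf U\boldsymbol\Lambda\|^2$ and $\|(\mathbf I-\boldsymbol\Pi)\mathbf U\boldsymbol\Lambda\|\ge\lambda\,d_F(\mathbf Q)$. This proves the first claim. The second is (1) applied to $\mathbf U\mathbf U^\top$ and $\boldsymbol\Pi'$. ∎

When $\mathbf Q$ is $\gamma$-sparse, fix a set $\mathcal I$ of size $\gamma$ that contains its non-zero rows. Put
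$$\mathcal J=\mathcal S\setminus\mathcal I,\qquad\mathcal D=\mathcal I\setminus\mathcal S,\qquad\mathcal O=(\mathcal I\cup\mathcal S)^c,\qquad\bar{\mathbf R}=\mathbf R_{\mathcal I\cup\mathcal S}.$$

**Lemma 2.** *Let $\rho<\mu\le\lambda$. If $\mathbf Q$ is $\gamma$-sparse and its Ritz values are at least $\mu$, then*
$$\|\mathbf Y_{\mathcal D}\|\le\frac{\rho-\lambda_p}{\Phi(\mu)}\|\bar{\mathbf R}\|+\frac\rho{\mu-\rho}\|\mathbf R_{\mathcal I}\|.$$

*Proof.* Rotating the columns of $\mathbf Q$ changes none of these norms, so assume that $\mathbf M$ is diagonal. Let $\mathbf q,\mathbf y,\mathbf r$ be corresponding columns of $\mathbf Q,\mathbf Y,\mathbf R$, with Ritz value $m\ge\mu$.

On the range of $\mathbf P$, let $\mathbf H=m(m\mathbf I-\boldsymbol\Sigma)^{-1}$. Its spectrum lies in $[H_1,H_2]$, where $H_1=m/(m-\lambda_p)$ and $H_2=m/(m-\rho)$. With $\mathbf z=\mathbf P\mathbf r=(\boldsymbol\Sigma-m\mathbf I)\mathbf P\mathbf q$, we have $m\mathbf P\mathbf q=-\mathbf H\mathbf z$.

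Let $\ell=\max\{\lambda/m-1,0\}$. We claim that
$$\|\mathbf r\|^2\ge\mathbf z^\top(\mathbf I+\ell\mathbf H)\mathbf z.\tag{3}$$
This is clear if $\ell=0$. Otherwise we argue as in Temple's eigenvalue inequality. Put $\mathbf u=\mathbf U^\top\mathbf q$. The identity $\mathbf q^\top(\boldsymbol\Sigma-m\mathbf I)\mathbf q=0$ gives $\mathbf u^\top(\boldsymbol\Lambda-m\mathbf I)\mathbf u=\mathbf z^\top\mathbf H\mathbf z/m$. Therefore
$$\|\mathbf r\|^2-\|\mathbf z\|^2=\|(\boldsymbol\Lambda-m\mathbf I)\mathbf u\|^2\ge(\lambda-m)\,\mathbf u^\top(\boldsymbol\Lambda-m\mathbf I)\mathbf u=\ell\,\mathbf z^\top\mathbf H\mathbf z,$$
which is (3).

Next define
$$a_i=\sqrt{1+\ell H_i},\qquad h=\frac{H_2-H_1}{a_1+a_2},\qquad c=H_1+ha_1=H_2-ha_2.\tag{4}$$
The convex function $x\mapsto(x-c)^2-h^2(1+\ell x)$ vanishes at $H_1$ and $H_2$, so it is non-positive between them. By (3),
$$\|m\mathbf P\mathbf q+c\mathbf P\mathbf r\|^2=\|(c\mathbf I-\mathbf H)\mathbf z\|^2\le h^2\|\mathbf r\|^2.$$
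The projector $\mathbf P$ does not change coordinates outside $\mathcal S$, and $\mathbf q_{\mathcal O}=0$. Keeping only the coordinates in $\mathcal D\cup\mathcal O$ on the left gives
$$\|\mathbf y_{\mathcal D}+(c-1)\mathbf r_{\mathcal D}\|^2+c^2\|\mathbf r_{\mathcal O}\|^2\le h^2\|\mathbf r_{\mathcal I\cup\mathcal S}\|^2+h^2\|\mathbf r_{\mathcal O}\|^2.$$
Since $c\ge h$ and $0\le c-1\le H_2-1\le\rho/(\mu-\rho)$, we obtain
$$\|\mathbf y_{\mathcal D}\|\le h\|\mathbf r_{\mathcal I\cup\mathcal S}\|+\frac\rho{\mu-\rho}\|\mathbf r_{\mathcal I}\|.$$

It remains to bound $h$. If $m\le\lambda$, substituting in (4) gives $h=(\rho-\lambda_p)/\Phi(m)$. If $m>\lambda$, then
$$h=\frac{\rho-\lambda_p}{2(1-\rho/m)(m-\lambda_p)}\le\frac{\rho-\lambda_p}{\Phi(\lambda)}.$$
In both cases $h\le(\rho-\lambda_p)/\Phi(\mu)$. Minkowski's inequality over the columns completes the proof. ∎

**Lemma 3.** *Let $\mu_*<\mu\le\lambda$, and let $\mathbf Q$ be $\gamma$-sparse with Ritz values at least $\mu$. Then some $\mathcal I''\subseteq\mathcal I\cup\mathcal S$ of size $\gamma$ satisfies*
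$$\|\mathbf Y_{\mathcal I''}\|^2\ge F(\mathbf Q)+\alpha^2\|\bar{\mathbf R}\|^2.\tag{5}$$
*If $\Delta(\mathbf Q)\le\lambda^2-\mu^2$, then $\alpha^2\|\bar{\mathbf R}\|^2\ge\beta\Delta(\mathbf Q)/2$. If $\mathbf Q$ is a fixed point, then it spans the same space as $\mathbf U$.*

*Proof.* Since $\mu>\rho$, no non-zero vector in the span of $\mathbf Q$ is orthogonal to $\mathbf U$. Thus $\mathbf C$ is invertible and $|\mathcal I\cap\mathcal S|\ge k$. This implies $|\mathcal J|\le\tau^2|\mathcal D|$.

We have $\|\mathbf Y_{\mathcal I}\|^2=F(\mathbf Q)+\|\mathbf R_{\mathcal I}\|^2$ and $\mathbf Y_{\mathcal J}=\mathbf R_{\mathcal J}$. Let $\mathcal I''$ be the better of two sets: $\mathcal I$ itself, and $\mathcal I$ with the $|\mathcal J|$ shortest rows of $\mathbf Y$ in $\mathcal D$ exchanged for $\mathcal J$. Then $\|\mathbf Y_{\mathcal I''}\|^2\ge F(\mathbf Q)+g$, where
$$g=\|\mathbf R_{\mathcal I}\|^2+\max\{\|\mathbf R_{\mathcal J}\|^2-\tau^2\|\mathbf Y_{\mathcal D}\|^2,\,0\}.$$
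By definition, $\|\mathbf R_{\mathcal I}\|\le\sqrt g$ and $\|\bar{\mathbf R}\|\le\sqrt g+\tau\|\mathbf Y_{\mathcal D}\|$. Inserting Lemma 2 and rearranging gives $\alpha\|\bar{\mathbf R}\|\le\sqrt g$, which proves (5).

Let $\boldsymbol\Gamma=\mathbf C^{-1}\mathbf U^\top\mathbf R$. From $\boldsymbol\Lambda\mathbf C=\mathbf C\mathbf M+\mathbf U^\top\mathbf R$ we get $\mathbf M=\mathbf C^{-1}\boldsymbol\Lambda\mathbf C-\boldsymbol\Gamma$. Squaring and taking traces,
$$\Delta(\mathbf Q)=2\,\mathrm{tr}(\mathbf C^{-1}\boldsymbol\Lambda\mathbf U^\top\mathbf R)-\mathrm{tr}(\boldsymbol\Gamma^2).$$
Since $\mathbf U^\top\mathbf R=\mathbf U^\top(\mathbf I-\boldsymbol\Pi)\bar{\mathbf R}$, it follows that
$$\Delta(\mathbf Q)\le2\|\mathbf C^{-1}\|_2\,\|(\mathbf I-\boldsymbol\Pi)\mathbf U\boldsymbol\Lambda\|\,\|\bar{\mathbf R}\|+\|\mathbf C^{-1}\|_2^2\|\bar{\mathbf R}\|^2.\tag{6}$$

Suppose that $\Delta(\mathbf Q)\le\lambda^2-\mu^2$. Lemma 1 gives
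$$\|\mathbf C^{-1}\|_2^{-2}\ge1-d_F(\mathbf Q)^2\ge\frac{\mu^2-\rho^2}{\lambda^2-\rho^2},\qquad\|(\mathbf I-\boldsymbol\Pi)\mathbf U\boldsymbol\Lambda\|^2\le\frac{\lambda^2\Delta(\mathbf Q)}{\lambda^2-\rho^2}.$$
With $w=\lambda\|\bar{\mathbf R}\|/\sqrt{\mu^2-\rho^2}$, inequality (6) yields $\Delta\le2w\sqrt\Delta+w^2$. Hence $\Delta\le(1+\sqrt2)^2w^2\le6w^2$, which is the second claim.

At a fixed point, the $\gamma$ longest rows of $\mathbf Y$ have total squared norm $F(\mathbf Q)$. Then (5) forces $\bar{\mathbf R}=0$, and (6) with Lemma 1 gives $d_F(\mathbf Q)=0$. ∎

We now allow sampling error. Let $\hat{\mathbf Y}$ satisfy $\|(\hat{\mathbf Y}-\mathbf Y)_{\mathcal T}\|\le\xi$ whenever $|\mathcal T|\le3\gamma$. Let $\mathcal I'$ index its $\gamma$ longest rows, and let $\boldsymbol\Pi'$ project onto the column space of $\hat{\mathbf Y}_{\mathcal I'}$.

**Lemma 4.** *(i) If $\mu_*<\mu<\lambda$, $\mathbf Q$ is $\gamma$-sparse and $\Delta(\mathbf Q)\le\lambda^2-\mu^2$, then*
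$$\Delta(\boldsymbol\Pi')\le(1-\beta/2)\Delta(\mathbf Q)+35\xi^2/\beta.$$
*(ii) For every orthonormal $\mathbf Q$ with $\mathbf C$ invertible, and with $b=\rho\,d_F(\mathbf Q)+\xi$,*
$$\|\hat{\mathbf Y}_{\mathcal I'}-\mathbf U\boldsymbol\Lambda\mathbf C\|\le2b,\qquad\|(\mathbf I-\boldsymbol\Pi')\mathbf U\boldsymbol\Lambda\|\le2b\|\mathbf C^{-1}\|_2,\qquad\Delta(\boldsymbol\Pi')\le8b^2\|\mathbf C^{-1}\|_2^2.$$

*Proof.* (i) Take $\mathcal I''$ from Lemma 3, and let $\mathcal T=\mathcal I\cup\mathcal S\cup\mathcal I'$. By the choice of $\mathcal I'$,
$$\|(\mathbf I-\boldsymbol\Pi')\hat{\mathbf Y}_{\mathcal T}\|=\|\hat{\mathbf Y}_{\mathcal T\setminus\mathcal I'}\|\le\|\hat{\mathbf Y}_{\mathcal T\setminus\mathcal I''}\|.$$
Thus $\|(\mathbf I-\boldsymbol\Pi')\mathbf Y_{\mathcal T}\|\le\|\mathbf Y_{\mathcal T\setminus\mathcal I''}\|+2\xi$. By (5) and Lemma 1, $\|\mathbf Y_{\mathcal T\setminus\mathcal I''}\|^2\le\|\mathbf Y\|^2-F(\mathbf Q)\le\Delta(\mathbf Q)$. Hence
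$$\langle\boldsymbol\Pi,\boldsymbol\Pi'\rangle=\|\mathbf Y_{\mathcal T}\|^2-\|(\mathbf I-\boldsymbol\Pi')\mathbf Y_{\mathcal T}\|^2\ge\|\mathbf Y_{\mathcal I''}\|^2-4\xi\sqrt{\Delta(\mathbf Q)}-4\xi^2.$$
Lemma 3 and (1) now give $\Delta(\boldsymbol\Pi')\le(1-\beta)\Delta(\mathbf Q)+8\xi\sqrt{\Delta(\mathbf Q)}+8\xi^2$. To finish, use $8\xi\sqrt\Delta\le\beta\Delta/2+32\xi^2/\beta$ and $\beta\le1/3$.

(ii) Let $\mathbf Z=\hat{\mathbf Y}-\mathbf U\boldsymbol\Lambda\mathbf C$, so that $\|\mathbf Z_{\mathcal I'\cup\mathcal S}\|\le b$. We have
$$\hat{\mathbf Y}_{\mathcal I'}-\mathbf U\boldsymbol\Lambda\mathbf C=\mathbf Z_{\mathcal I'\cup\mathcal S}-\hat{\mathbf Y}_{\mathcal S\setminus\mathcal I'},\qquad\|\hat{\mathbf Y}_{\mathcal S\setminus\mathcal I'}\|\le\|\hat{\mathbf Y}_{\mathcal I'\setminus\mathcal S}\|=\|\mathbf Z_{\mathcal I'\setminus\mathcal S}\|.$$
This gives the first bound. The second follows from $(\mathbf I-\boldsymbol\Pi')\hat{\mathbf Y}_{\mathcal I'}=0$, and the third from Lemma 1. ∎

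**Proof of Theorem 1.** Put $\Delta_0=\lambda^2-\mu^2$, $G=\lambda^2-\rho^2$ and $\xi^2=\beta^2\epsilon^2G/140$.

We use only that $\mathbf u^\top\mathbf x$ has sub-Gaussian norm $O(\sqrt{\lambda_1})$ for all unit vectors $\mathbf u$. By Bernstein's inequality (Vershynin, 2018), for fixed unit vectors $\mathbf u,\mathbf v$ and $0<x\le B$,
$$|\mathbf u^\top(\hat{\boldsymbol\Sigma}_t-\boldsymbol\Sigma)\mathbf v|\le C_1\lambda_1\sqrt{x/B}$$
with probability at least $1-2e^{-x}$. The iterate $\mathbf Q_t$ is independent of $\hat{\boldsymbol\Sigma}_t$. Take a union bound over the $T$ steps, the $p$ coordinate vectors $\mathbf u$, and a $\frac12$-net of at most $5^k$ unit vectors $\mathbf v$ in the span of $\mathbf Q_t$. With probability at least $1-\delta$, every row of every $(\hat{\boldsymbol\Sigma}_t-\boldsymbol\Sigma)\mathbf Q_t$ then has squared norm at most
$$C_2\lambda_1^2[k+\log(pT/\delta)]/B\le\xi^2/(3\gamma).$$
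So Lemma 4 applies at every step.

Whenever $\mathbf Q_t$ is $\gamma$-sparse with $\Delta(\mathbf Q_t)\le\Delta_0$, Lemma 4(i) gives
$$\Delta(\mathbf Q_{t+1})\le\Big(1-\frac\beta2\Big)\Delta(\mathbf Q_t)+\frac\beta2\cdot\frac{\epsilon^2G}2\le\Delta_0,$$
because $\epsilon^2G\le\Delta_0$. In particular, the truncated matrix has rank $k$. Under (a), this induction starts at $t=0$. Under (b), we have $\|\mathbf C^{-1}\|_2^2\le\frac{16}{15}$ and $\xi\le\sqrt{\Delta_0}/35$. Lemma 4(ii) then gives
$$\Delta(\mathbf Q_1)\le8\cdot\tfrac{16}{15}\big(\tfrac14+\tfrac1{35}\big)^2\Delta_0\le\Delta_0,$$
so the induction starts at $t=1$. In both cases $\Delta(\mathbf Q_T)\le(1-\beta/2)^{T-1}G+\epsilon^2G/2\le\epsilon^2G$, and Lemma 1 gives $d_F(\mathbf Q_T)\le\epsilon$. The population statement is the case $\xi=0$. ∎

**Proof of Theorem 2.** We construct a case of equality in Lemma 2. Take orthonormal eigenvectors $\mathbf v,\mathbf n_1,\mathbf n_2$ with eigenvalues $\lambda,\lambda_p,\rho$. Use $\mathbf H$, $\ell$ and the quantities (4) with $m=\mu$. The assumption $\mu<\mu_*$ says that $\tau h>1$. Let
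$$\mathbf z=\frac{\sqrt{a_2}\,\mathbf n_1+\sqrt{a_1}\,\mathbf n_2}{\sqrt{a_1+a_2}},\qquad w=a_1a_2.$$
By (4), $\mathbf z^\top\mathbf H\mathbf z=c$ and $\|(c\mathbf I-\mathbf H)\mathbf z\|^2=h^2w$. Also $1+\ell c=\mathbf z^\top(\mathbf I+\ell\mathbf H)\mathbf z=w$. The following vectors are therefore orthonormal:
$$\mathbf e=\frac{\mathbf v-\sqrt{\ell c}\,\mathbf z}{\sqrt w},\qquad\mathbf j=\frac{\mathbf z+\sqrt{\ell c}\,\mathbf v}{\sqrt w},\qquad\mathbf d=\frac{(c\mathbf I-\mathbf H)\mathbf z}{h\sqrt w}.$$
Put $\mathbf q=\sqrt{c/\ell}\,\mathbf e+h\mathbf d=(\sqrt{c/\ell}\,\mathbf v-\mathbf H\mathbf z)/\sqrt w$. Then $(\boldsymbol\Sigma-\mu\mathbf I)\mathbf q=\mu\mathbf j$, that is,
$$\boldsymbol\Sigma\mathbf q=\mu\big(\sqrt{c/\ell}\,\mathbf e+h\mathbf d+\mathbf j\big).\tag{7}$$

Now choose coordinates. Let the coordinate vectors $\mathbf e_1,\dots,\mathbf e_{k-1}$ be eigenvectors for $\lambda_1,\dots,\lambda_{k-1}$, and let $\mathbf e=\mathbf e_k$. Take disjoint sets $\mathcal J,\mathcal D\subseteq\{k+1,\dots,p\}$ of sizes $s-k$ and $\gamma-k$, and let $\mathbf j,\mathbf d$ be their normalized indicator vectors. Assign the remaining eigenvalues to the orthogonal complement. Since $\mathbf v\in\mathrm{span}(\mathbf e,\mathbf j)$, the matrix $\mathbf U$ is $s$-sparse.

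Let $\mathbf Q_*=[\mathbf e_1,\dots,\mathbf e_{k-1},\mathbf q/\|\mathbf q\|]$ and $\mathcal I=\{1,\dots,k\}\cup\mathcal D$. We check that every row of $\boldsymbol\Sigma\mathbf Q_*$ in $\mathcal I$ is strictly longer than every other row. Up to the factor $\mu$, the entries of (7) in $\mathcal J$ equal $1/\sqrt{s-k}$.

- The entries in $\mathcal D$ equal $h/\sqrt{\gamma-k}$, which is larger because $\tau h>1$.
- The $k$th entry is $\sqrt{c/\ell}$, which is larger because $c\ge1$ and $\ell<\lambda/\rho-1\le s-k$.
- The first $k-1$ rows of $\boldsymbol\Sigma\mathbf Q_*$ have length at least $\lambda\ge\|\boldsymbol\Sigma\mathbf q\|/\|\mathbf q\|$.

Truncation thus keeps $\mathcal I$, and by (7) $\mathbf Q_*$ is a fixed point with the stated Ritz values.

For stability, let $\mathbf E=\hat{\boldsymbol\Sigma}_t-\boldsymbol\Sigma$. The inequalities above are strict, so $\mathcal I$ is also kept when $\mathbf Q_t$ is near $\mathbf Q_*$ and $\mathbf E$ is small. By continuity, $\mathbf Q_1$ is then supported on $\mathcal I$ and near $\mathbf Q_*$. The matrix $\mathbf Q_*$ spans an invariant subspace of the principal submatrix of $\boldsymbol\Sigma$ on $\mathcal I$. By interlacing, the other eigenvalues of this submatrix are at most $\rho$.

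For $t\ge1$, write the span of $\mathbf Q_t$ as that of $\mathbf Q_*+\mathbf X_t$, with $\mathbf Q_*^\top\mathbf X_t=0$. We may assume that $\eta\le1$ is small. If $\|\mathbf X_t\|_2\le\eta$ and $\|\mathbf E\|_2\le(\mu-\rho)\eta/4$, then
$$\|\mathbf X_{t+1}\|_2\le\frac{\rho\eta+2\|\mathbf E\|_2}{\mu-2\|\mathbf E\|_2}\le\eta.$$
By Bernstein's inequality and a net, each block violates a fixed bound on $\|\mathbf E\|_2$ with probability at most $C_0e^{-c_0B}$. ∎

**Proof of Corollary 1.** Since $\Phi(\lambda)=2(\lambda-\rho)(\lambda-\lambda_p)/\lambda$, condition (2) is equivalent to $\mu_*<\lambda$. If it holds, apply Theorem 1(b) and $d_F\le\sqrt k\,\mathrm{dist}$.

For $\rho<\mu\le\lambda$,
$$\Phi(\mu)\ge2(\mu-\rho)(1-\lambda_p/\mu)\ge2(\mu/\rho-1)(\rho-\lambda_p).$$
So every $\mu\le\lambda$ with $\mu>(1+\tau/2)\rho$ exceeds $\mu_*$. This gives the bound in Remark 3 and shows that $r>1+\tau/2$ implies (2). For $\lambda_p=0$ the two conditions coincide.

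If (2) fails, then $s>k$ and $\lambda\le\frac32\rho$, so Theorem 2 applies to every $\mu\in(\rho,\lambda)$. Its fixed point differs from $\mathbf U$. By Lemma 1, $d_F(\mathbf Q_*)^2\le(\lambda^2-\mu^2)/(\lambda^2-\rho^2)$, which tends to zero as $\mu\uparrow\lambda$. ∎

**Proof of Theorem 3.** The vector $\zeta_1\mathbf z_1-\zeta_2\mathbf z_2$ is rotation invariant and almost surely non-zero. Hence $\mathbf y_1$ has the law of $\mathbf g/\|\mathbf g\|$ with $\mathbf g\sim\mathcal N(0,\boldsymbol\Sigma)$. By symmetry, $\mathbf K$ has the eigenvectors of $\boldsymbol\Sigma$. Writing $\|\mathbf g\|^{-2}=\int_0^\infty e^{-x\|\mathbf g\|^2}dx$ gives the known formula (Dürre et al., 2016)
$$\lambda_j(\mathbf K)=\int_0^\infty\frac{\lambda_j}{1+2\lambda_jx}\prod_{i=1}^p(1+2\lambda_ix)^{-1/2}\,dx.\tag{8}$$
In particular, the order of the eigenvalues is preserved.

We first check the sub-Gaussian property used above. Scale $\lambda_1=1$ and put $n=\mathrm{tr}\,\boldsymbol\Sigma$. Laurent & Massart (2000, Lemma 1) show that $\mathbb P(\|\mathbf g\|^2\le n-2\|\boldsymbol\Sigma\|\sqrt x)\le e^{-x}$. Since $\|\boldsymbol\Sigma\|^2\le n$, we get $\mathbb P(\|\mathbf g\|^2\le n/2)\le e^{-n/16}$. For a unit vector $\mathbf u$ and $0\le x\le1$, it follows that
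$$\mathbb P(|\mathbf u^\top\mathbf y_1|>x)\le2e^{-nx^2/4}+e^{-n/16}\le3e^{-nx^2/16}.$$
The probability is zero for $x>1$. Let $g_1$ be the component of $\mathbf g$ along the top eigenvector. Cauchy–Schwarz gives $\lambda_1(\mathbf K)\ge(\mathbb E|g_1|)^2/\mathbb E\|\mathbf g\|^2=2/(\pi n)$. So the sub-Gaussian norm is $O(\sqrt{\lambda_1(\mathbf K)})$, and the proofs of Theorems 1 and 2 carry over. In Theorem 2, we give $\boldsymbol\Sigma$ the eigenvectors constructed for $\mathbf K$.

Now scale $\lambda_{k+1}=1$ and $\lambda_k=r$. Let $X\ge0$ have density proportional to $(1+2x)^{-3/2}(1+2rx)^{-k/2}$. By (8),
$$\frac{\lambda_k(\mathbf K)}{\lambda_{k+1}(\mathbf K)}=\frac{\mathbb E[f(X)\,\omega(X)]}{\mathbb E[\omega(X)]},$$
where
$$f(x)=\frac{r(1+2x)}{1+2rx},\qquad\omega(x)=\prod_{i<k}\Big(\frac{1+2rx}{1+2\lambda_ix}\Big)^{1/2}\prod_{i>k+1}(1+2\lambda_ix)^{-1/2}.$$
Both functions are non-increasing. By Chebyshev's association inequality, the ratio is at least $\psi_k(r):=\mathbb Ef(X)$. Equality holds for the spectrum $(r,\dots,r,1,0,\dots,0)$, for which also $\lambda_p(\mathbf K)=0$. By Corollary 1, the exact condition is therefore $\psi_k(r)>1+\tau/2$.

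For this extremal spectrum, $\mathrm{tr}\,\mathbf K=1$ gives
$$\frac1{1+k\psi_k(r)}=\lambda_{k+1}(\mathbf K)=\mathbb E\left[\frac{\chi_1^2}{r\chi_k^2+\chi_1^2}\right].$$
The right side decreases strictly in $r$, so the condition is $r>r_k$. For $k=1$, polar coordinates show that it equals $1/(1+\sqrt r)$, and hence $\psi_1(r)=\sqrt r$. Raising $k$ by one multiplies the density of $X$ by a strictly decreasing function, so $\psi_{k+1}(r)>\psi_k(r)$ for $r>1$. Finally, $X\to0$ in probability as $k\to\infty$, so $\psi_k(r)\to r$. ∎

**Proof of Theorem 4.** (i) Let $\mathbf Y=\boldsymbol\Sigma\mathbf Q_0$, and let $\mathcal I$ index its $\gamma$ longest rows. Put
$$b=\rho\sqrt k\sin\theta,\qquad a=r-\bar\tau\sqrt k\tan\theta\ge13/\bar\tau^2.$$
Then $\|\mathbf Y_{\mathcal I\setminus\mathcal S}\|\le b$. If $\mathcal J\subseteq\mathcal S$ satisfies $\|\mathbf Y_{\mathcal J}\|\le\bar\tau b$, then
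$$\sigma_{\min}(\mathbf U^\top\mathbf Y_{\mathcal S\setminus\mathcal J})=\sigma_{\min}(\boldsymbol\Lambda\mathbf C-\mathbf U^\top\mathbf Y_{\mathcal J})\ge\lambda\cos\theta-\bar\tau b=a\rho\cos\theta.\tag{9}$$

Suppose that $|\mathcal I\cap\mathcal S|<k$. Then $|\mathcal I\setminus\mathcal S|\ge\gamma-k+1$, so any $\mathcal J\subseteq\mathcal S\setminus\mathcal I$ of size $s-k+1$ satisfies $\|\mathbf Y_{\mathcal J}\|\le\bar\tau b$. But $\mathbf Y_{\mathcal S\setminus\mathcal J}$ has rank below $k$, which contradicts (9). Hence $|\mathcal I\cap\mathcal S|\ge k$. Since $\tau\le\bar\tau$, (9) now applies to $\mathcal J=\mathcal S\setminus\mathcal I$.

Let $\theta_1$ be the largest principal angle between $\mathbf Q_1$ and $\mathbf U$. By (9) and Lemma 4(ii),
$$\tan\theta_1\le\frac{2b}{a\rho\cos\theta}\le\frac{2r}{\bar\tau a},\qquad d_F(\mathbf Q_1)\le\frac{2b}{\lambda\cos\theta}\le\frac2{\bar\tau}.$$
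Apply Lemma 4(ii) once more and use $r\ge a\ge13$:
$$\Delta(\mathbf Q_2)\le\frac{32\rho^2}{\bar\tau^2}\Big(1+\frac{4r^2}{\bar\tau^2a^2}\Big)\le\frac{160\lambda^2}{\bar\tau^4a^2}\le\frac{160}{169}\lambda^2<\lambda^2-\frac94\rho^2.$$
So $\mathbf Q_2$ satisfies condition (a) of Theorem 1 for some $\mu\in(\frac32\rho,\lambda)$, and every such $\mu$ exceeds $\mu_*$.

(ii) Let $\mathbf U$ consist of $k-1$ coordinate vectors and the normalized indicator vector of a further set $\mathcal J$ of size $s-k+1$. Let $\boldsymbol\Sigma=\mathbf I+(r-1)\mathbf U\mathbf U^\top$. On $\gamma-k+1\ge k$ other coordinates, take an orthonormal $\mathbf W$ with $k$ columns and rows of equal length. Such a matrix exists by the Schur–Horn theorem.

Set $\mathbf Q_0=\cos\theta\,\mathbf U+\sin\theta\,\mathbf W$. The three groups of non-zero rows of $\boldsymbol\Sigma\mathbf Q_0$ have lengths
$$r\cos\theta,\qquad\frac{r\cos\theta}{\sqrt{s-k+1}},\qquad\sin\theta\sqrt{\frac k{\gamma-k+1}}.$$
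The middle value, which belongs to $\mathcal J$, is strictly the smallest. The other two groups contain $\gamma$ rows in total, so all of $\mathcal J$ is removed. On vectors that vanish on $\mathcal J$, the matrix $\boldsymbol\Sigma$ acts as a positive diagonal matrix. All later iterates therefore have rank $k$ and are orthogonal to the last column of $\mathbf U$. ∎

## 7. Examples

The constant $3/2$ can be seen by hand with $p=3$, $k=1$ and $s=\gamma=2$. For $a\ge2$, let
$$\boldsymbol\Sigma=\Big(3-\frac3{2a^2}\Big)\mathbf v\mathbf v^\top+\mathbf n\mathbf n^\top,\qquad\mathbf v=(a,1,0)^\top,\quad\mathbf n=(1,-a,a)^\top.$$
The leading PC is proportional to $\mathbf v$, and $\lambda_1/\lambda_2=\frac32-\frac3{2a^2(2a^2+1)}$. For $\mathbf q=(2a,0,1)^\top$, we get
$$\boldsymbol\Sigma\mathbf q=(6a^3,\ 3a^2-3,\ 3a^2)^\top,$$
which is truncated to $3a^2\mathbf q$. As $a\to\infty$, the ratio tends to $3/2$ and the angle between the fixed point $\mathbf q$ and $\mathbf v$ tends to zero.

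For $\gamma=s>k$ and $\lambda_p=0$, the formula of Section 4.1 gives the following values for every $k$.

| $\lambda_k/\lambda_{k+1}$ | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|
| $\mu_*/\lambda_{k+1}$ | 1.50 | 1.34 | 1.16 | 1.07 |

Under the elliptical model with $\gamma=s$, the first two thresholds are $r_1=2.25$ and $r_2\approx1.94$.

## 8. Conclusion

We have determined the eigengap that row truncation needs under the spike and elliptical models, together with the level of its highest spurious fixed points. The requirement $k+1$ becomes $3/2$ near the solution, and $\sqrt k\tan\theta+O(1)$ at a prescribed angle $\theta$. These statements are worst-case over the eigenvectors. We do not claim that the rate $\beta$ or the additive constant in Theorem 4 is optimal. For $\lambda_k/\lambda_{k+1}>s-k+1$, we have proved only that the level $\mu_*$ is sufficient.
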